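\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ju}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Performance bounds for multi-vehicle networks with heterogeneous delays and actuator dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies serial consensus of arbitrary order $n$ when every agent has its own unknown linear time-invariant actuator. For ideal integrators and distinct gains, Hansson and Tegling bounded the transient in the maximum norm, independently of the graph and its size. We extend their theorem to actuators that satisfy $|1-H(\ju\omega)|\le\tau|\omega|$ and whose impulse responses obey a common exponential decay bound. These include delays and lags of total length at most $\tau$. On all fixed directed graphs with weighted in-degrees at most $d$, the performance constant grows by only $O(d\tau)$, provided that $2\Gamma d\tau\le\theta$ for a fixed $\theta<1$. Here $\Gamma$ is an explicit function of the gains. The threshold $2\Gamma d\tau=1$ is sharp for this class of actuators, and for $n\le3$ we obtain a necessary and sufficient condition in closed form. For $n\ge2$, we also show that arbitrarily small differences in static gain can destabilize a directed ring. The results are applied to a PI-controlled vehicle formation.
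\end{abstract}

\section{Introduction}

Consensus protocols let a large group of agents coordinate through local, relative measurements \cite{Fax,Olfati}. Vehicle formations call for protocols of second or higher order \cite{Ren}, and there the size of the network becomes an obstacle. With fixed gains, the conventional protocols can lose stability as agents are added \cite{Fragility}.

Serial consensus, proposed by Hansson and Tegling \cite{CDC}, avoids this by assigning the closed loop
$$\prod_{l=1}^n(sI+p_lL)\,X(s)=U_{\rm ref}(s),$$
where $L$ is a graph Laplacian. For distinct gains $p_l>0$ it also has \emph{scalable performance}: the largest transient error is at most a fixed multiple of the largest initial error, on every graph. This was shown for $n=2$ in \cite{TCNS} and for all $n$ in \cite[Thm.~1]{HT}, which is the theorem improved here. Its proof splits the closed loop into $n$ first-order consensus systems, and this requires identical, ideal integrators. An input delay or a drivetrain lag destroys the splitting. The effect of delays is posed as a problem in \cite{HT}.

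Several earlier results are related. Small-gain conditions for robust stability of serial consensus appear in \cite{CDC}. The compositional design of \cite{Comp} reaches consensus with nonlinear and time-varying stages, and with communication delays in the outermost stage. Delay-robust stability and frequency-domain criteria for heterogeneous networks are developed in \cite{Lestas,Munz}. These results concern stability or frequency responses, rather than a size-independent bound on the peak error. Such bounds are obtained for other designs, under uniform contraction or input-to-state stability conditions, in \cite{Monteil,Besselink}. Serial consensus, however, has no exponential decay rate that is uniform in the network size. Finally, for identical first-order vehicles with gain $p$ and delay $\tau$, the string stability threshold $2p\tau=1$ goes back to \cite{Chandler}.

We prove that serial consensus with distinct gains keeps its scalable performance, at every order and on all fixed directed graphs of bounded in-degree, when the agents have different delays, lags, or more general stable actuators with unit static gain. The controller is unchanged and does not need to know the individual actuators. We determine the sharp margin for the class of actuators in Definition~\ref{def:act}. Inside this margin, the trajectory stays close to the ideal one uniformly in time and in the network, so the bound of \cite{HT} is recovered as the actuators become fast.

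Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:pi} treats PI control of vehicle formations, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} concludes. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Definitions and network model}

A weighted directed graph on $N$ vertices is described by its Laplacian $L$, which has nonpositive off-diagonal entries and zero row sums. The graph has \emph{degree at most $d$} if $L_{ii}\le d$ for all $i$. No connectivity is assumed unless stated. A \emph{ring} of degree $d$ has $L=d(I-P)$, where $P$ is a cyclic shift.

We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The Euclidean norm on $\mathbb C^n$ is $|\cdot|$, with induced norm $\|\cdot\|$. The last unit vector is $e_n$, a hat denotes the Laplace transform, and $*$ is convolution on $[0,\infty)$.

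\subsection{Serial consensus with actuator dynamics}

Throughout, $p_1>\dots>p_n>0$ and
$$q(\eta)=\prod_{l=1}^n(\eta+p_l)=\eta^n+\sum_{r=0}^{n-1}a_r\eta^r .$$
Let $a=[a_0,\dots,a_{n-1}]^\top$, and let $A$ be the companion matrix with ones on the superdiagonal and last row $-a^\top$. Agent $i$ applies the serial consensus law through an actuator with impulse response $\mu_i$:
\begin{equation}\label{eq:x}
x_i^{(n)}=\mu_i*u_i,\qquad u=-\sum_{r=0}^{n-1}a_rL^{n-r}x^{(r)}.
\end{equation}
Here $\mu_i$ is a finite signed measure on $[0,\infty)$ with Laplace transform $H_i$. The actuators start at rest.

\begin{definition}[Actuator class]\label{def:act}
For $\tau>0$ and $b\ge2$, the set $\mc H(\tau,b)$ consists of the transforms $H=\hat\mu$ with
$$|1-H(\ju\omega)|\le\tau|\omega|\ \ \forall\omega\in\mathbb R,\qquad
\int e^{t/(b\tau)}\,|\mu|(\mathrm dt)\le b.$$
\end{definition}
\vspace{1ex}

The first condition forces $H(0)=1$ and measures the speed of the actuator. The parameter $b$ will affect constants, but not the condition in Theorem~\ref{thm:main}. For example, $\mc H(\tau,2)$ contains $H=1$ and all
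\begin{equation}\label{eq:lags}
H(s)=\frac{e^{-T_0s}}{(1+T_1s)\cdots(1+T_ms)},\quad T_h\ge0,\ \sum_hT_h\le\tau.
\end{equation}

As in \cite{HT}, we use the states $L^{n-1}x,L^{n-2}\dot x,\dots,x^{(n-1)}$. Collect their $i$th entries in $\xi_i\in\mathbb R^n$, and write $(L\xi)_i=\sum_hL_{ih}\xi_h$. Then \eqref{eq:x} gives
\begin{equation}\label{eq:xi}
\begin{aligned}
\dot\xi_i&=A(L\xi)_i+e_n(\mu_i*u_i-u_i),\\
u_i&=-a^\top(L\xi)_i .
\end{aligned}
\end{equation}
We allow any $\xi(0)\in\mathbb R^{nN}$. The solution with the same initial value and all $H_i=1$ is denoted by $\xi^0$. By \cite[Thm.~1]{HT},
\begin{equation}\label{eq:HT}
\sup_{t\ge0}\|\xi^0(t)\|_\infty\le\kappa\|\xi(0)\|_\infty,\quad
\kappa=\|S\|_\infty\|S^{-1}\|_\infty,
\end{equation}
for any $S$ that diagonalizes $A$.

\subsection{Scalable performance}

\begin{definition}[Robust scalable performance]
A set $\mc H$ of actuators \emph{admits scalable performance at degree $d$} if there is an $\alpha$ such that \eqref{eq:xi} satisfies
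$$\sup_{t\ge0}\|\xi(t)\|_\infty\le\alpha\|\xi(0)\|_\infty$$
for every $N$, every graph of degree at most $d$, all $H_1,\dots,H_N\in\mc H$, and every $\xi(0)$.
\end{definition}
\vspace{1ex}

A network is called \emph{unstable} if some solution of \eqref{eq:x} has $\limsup_{t\to\infty}t^{-1}\log\|\xi(t)\|_\infty>0$. The margin will be expressed through
\begin{gather*}
F(\eta)=a^\top(\eta I-A)^{-1}e_n=1-\frac{\eta^n}{q(\eta)}=\sum_{l=1}^n\frac{\beta_l}{\eta+p_l},\\
\beta_l=\frac{p_l^n}{\prod_{h\ne l}(p_l-p_h)},\qquad
\Gamma=\sup_{\eta\in\mathbb C\setminus\mathbb R}|\im\eta|\,|F(\eta)|.
\end{gather*}
Clearly $\Gamma\le\sum_l|\beta_l|$. Letting $\eta\to-p_l$ vertically shows that $\Gamma\ge|\beta_l|$ for each $l$.

\section{Main Results}\label{sec:main}

The first theorem extends \eqref{eq:HT} to heterogeneous actuators.

\begin{theorem}\label{thm:main}
Let $p_1>\dots>p_n>0$, $b\ge2$, and $0<\theta<1$. There is a constant $C=C(p,b,\theta)$ with the following property. If
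$$2\Gamma d\tau\le\theta,$$
then on every graph of degree at most $d$, and for all $H_1,\dots,H_N\in\mc H(\tau,b)$, the system \eqref{eq:xi} satisfies
\begin{equation}\label{eq:close}
\sup_{t\ge0}\|\xi(t)-\xi^0(t)\|_\infty\le Cd\tau\,\|\xi(0)\|_\infty .
\end{equation}
Consequently,
\begin{equation}\label{eq:bound}
\sup_{t\ge0}\|\xi(t)\|_\infty\le(\kappa+Cd\tau)\,\|\xi(0)\|_\infty .
\end{equation}
Moreover, $\xi(t)$ converges and $L\xi(t)\to0$ as $t\to\infty$.
\end{theorem}
\vspace{1ex}

Since $e^{-Lt}$ is bounded, $L$ is invertible on its range. The last statement therefore gives $Lx^{(r)}\to0$ for all $r<n$. This is $n$th-order consensus when the graph has a directed spanning tree.

Rescaling time in \eqref{eq:xi} replaces $(L,\tau)$ by $(L/d,d\tau)$, so we take $d=1$ in the proofs of the results of this section. Then $P=I-L$ is a stochastic matrix. Define
\begin{gather*}
\Delta_i(s)=\frac{1-H_i(s)}{s},\qquad A_i(s)=A+s\Delta_i(s)e_na^\top,\\
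R_i=(sI-A_i)^{-1},\qquad G_i=-R_iA_i=I-sR_i.
\end{gather*}
The Laplace transform of \eqref{eq:xi} is $s\hat\xi_i-\xi_i(0)=A_i(L\hat\xi)_i$, that is,
\begin{equation}\label{eq:rec}
\hat\xi_i=R_i\xi_i(0)+G_i(P\hat\xi)_i .
\end{equation}

Put $\tau_0=\theta/(2\Gamma)$ and $\nu=1/(2b\tau_0)$. Call a complex function $\Delta$ \emph{admissible} if it is analytic with $|\Delta|\le2b^2\tau_0$ on $\re s>-\nu$, and $|\Delta|\le\tau_0$ on $\re s\ge0$. For any sequence $\Delta_0,\Delta_1,\dots$ of admissible functions, define $R_i$ and $G_i$ as above and set
$$\Pi_k=G_0G_1\cdots G_{k-1},\qquad \Pi_0=I.$$
Positive constants $C,c,\sigma$ depend only on $(p,b,\theta)$, and $C,c$ may change from line to line. We need two estimates, both proved in the appendix.

\begin{lemma}\label{lem:freq}
There is a $\sigma\in(0,1/2)$ such that, for every admissible sequence, $R_i$ and $G_i$ are analytic on $\re s>-2\sigma$, with $\|R_i\|\le C/(1+|s|)$ and $\|G_i\|\le C$ there. Furthermore,
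\begin{align}
\|\Pi_k(\ju\omega)\|&\le Ce^{-ck\min(\omega^2,1)},&&\omega\in\mathbb R,\label{eq:axis}\\
\|\Pi_k(s)\|&\le Ce^{-ck},&&\re s\ge1.\label{eq:right}
\end{align}
\end{lemma}
\vspace{1ex}

\begin{lemma}\label{lem:time}
For every admissible sequence, the kernels
$$K_k(t)=\frac1{2\pi}\int_{\mathbb R}e^{\ju\omega t}\,\frac{\Pi_k(\ju\omega)R_k(\ju\omega)}{1+\ju\omega}\dd\omega$$
satisfy $\sum_{k\ge0}\|K_k(t)\|\le C$ for all $t\ge0$.
\end{lemma}
\vspace{1ex}

Lemma~\ref{lem:time} is the central step. For powers of one scalar symbol, the passage from a bound like \eqref{eq:axis} to a maximum-norm bound is due to Thom\'ee \cite{Thomee}; see also \cite{CF}. Here the factors are matrices that do not commute and that vary arbitrarily from one agent to the next.

\emph{Proof of Theorem~\ref{thm:main}:}
Let $\|\xi(0)\|_\infty=1$. The function $\Delta_i$ is the transform of $\delta_i(t)=\mu_i((t,\infty))$, and
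\begin{equation}\label{eq:delta}
|\delta_i(t)|\le be^{-t/(b\tau)}.
\end{equation}
Hence $|\Delta_i|\le2b^2\tau$ on $\re s>-\nu$. By the maximum principle, $|\Delta_i|\le\tau$ on $\re s\ge0$. So $z\Delta_i$ is admissible for all complex $z$ with $|z|\le\tau_0/\tau$.

Let $i_0=i,i_1,i_2,\dots$ be the Markov chain with transition matrix $P$. For large $\re s$, iterating \eqref{eq:rec} and using \eqref{eq:right} gives
$$\hat\xi_i=\mathbb E\sum_{k\ge0}G_{i_0}\cdots G_{i_{k-1}}R_{i_k}\xi_{i_k}(0).$$
After division by $1+s$, Lemma~\ref{lem:freq} allows us to invert term by term and move the contour to the imaginary axis. With $\phi(t)=e^{-t}$, we get
$$(\phi*\xi_i)(t)=\mathbb E\sum_{k\ge0}K_k^1(t)\,\xi_{i_k}(0),$$
where $K_k^z$ is the kernel of the sequence $z\Delta_{i_0},z\Delta_{i_1},\dots$. The same formula with $K_k^0$ gives $\phi*\xi_i^0$.

Fix $t$ and a path of the chain. The kernels are analytic in $z$, and $\sum_k\|K_k^z(t)\|\le C$ on $|z|\le\tau_0/\tau$ by Lemma~\ref{lem:time}. Schwarz's lemma, applied to finitely many kernels at a time in the norm $\sum_k\|\cdot\|$, yields $\sum_k\|K_k^1(t)-K_k^0(t)\|\le2C\tau/\tau_0$. Thus, at all times,
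\begin{equation}\label{eq:filtered}
\|\phi*\xi\|_\infty\le C,\qquad\|\phi*(\xi-\xi^0)\|_\infty\le C\tau.
\end{equation}

To remove the filter, we use the identity
\begin{equation}\label{eq:unfilter}
f=\phi f(0)+\phi*(f+\dot f).
\end{equation}
By \eqref{eq:xi}, the map $\xi\mapsto\dot\xi$ is a convolution. Its gain in the supremum norm is at most $C$, because $\|L\|_\infty\le2$ and each $\mu_i$ has total variation at most $b$. It commutes with $\phi*$, so \eqref{eq:filtered} and \eqref{eq:unfilter} give $\|\xi(t)\|_\infty\le C$.

Next, set $\chi_i=e_n(\delta_i*u_i)$. Then $\|\chi(t)\|_\infty\le C\tau$ by \eqref{eq:delta}, and $\dot\chi_i=e_n(u_i-\mu_i*u_i)$. The function $f=\xi-\xi^0+\chi$ therefore has $f(0)=0$ and $\dot f_i=A(L(\xi-\xi^0))_i$. Now \eqref{eq:filtered} and \eqref{eq:unfilter} give $\|f(t)\|_\infty\le C\tau$. This proves \eqref{eq:close}, and \eqref{eq:bound} follows from \eqref{eq:HT}.

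For the convergence, fix the network and write $\hat\xi=(sI-\mc A(s))^{-1}\xi(0)$, where $(\mc Ay)_i=A_i(Ly)_i$. The matrix $\mc A$ is bounded and analytic on $\re s>-\nu$. Shifting the contour shows that $\xi$ is a finite exponential polynomial plus an exponentially decaying term. As $\xi$ is bounded, the poles of $\hat\xi$ in $\re s\ge0$ are simple and lie on the imaginary axis. A pole at $\ju\omega\ne0$ would give a nonzero $y$ with $y_i=G_i(\ju\omega)(Py)_i$. Iterating this relation contradicts \eqref{eq:axis}. So $\xi$ has a limit, and the limit lies in the kernel of $\mc A(0)$. Since $A$ is invertible, $L\xi(t)\to0$. \hfill$\blacksquare$
\vspace{1ex}

The next theorem shows that neither the threshold nor the assumption on the static gains can be dropped.

\begin{theorem}\label{thm:sharp}
Let $p_1>\dots>p_n>0$. All rings below have degree $d$.
\begin{enumerate}
\item[(a)] If $2\Gamma d\tau>1$, then for some $b$ and some $H\in\mc H(\tau,b)$ there is an unstable ring with all $H_i=H$.
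\item[(b)] If $2|\beta_l|d\tau\ge1$ for some $l$, then $\mc H(\tau,4)$ does not admit scalable performance at degree $d$. If $2\beta_ld\tau\ge1$, neither does the set $\{e^{-\tau s},1/(1+\tau s)\}$. If $2\beta_ld\tau>1$, then each of these two actuators, used by all agents, makes some ring unstable.
\item[(c)] If $n\ge2$, then for every real $g\ne1$ sufficiently close to $1$ there is an unstable ring with constant actuators $H_i\in\{1,g\}$.
\end{enumerate}
\end{theorem}
\vspace{1ex}

The proof is in the appendix. It remains to evaluate $\Gamma$, which can be done exactly for $n\le3$ and within $21\%$ in general.

\begin{lemma}\label{lem:Gamma}
Let $B=\max_l|\beta_l|$. Then
$$B\le\Gamma\le\tfrac{1+\sqrt2}{2}B.$$
If the sequence $|\beta_1|,\dots,|\beta_n|$ is unimodal, then $\Gamma=B$. This is always the case for $n\le3$.
\end{lemma}
\vspace{1ex}
\begin{proof}
We have already seen that $B\le\Gamma$. Suppose first that the sequence is unimodal, and fix a nonreal $\eta$. The points $c_l=\im\eta/(\eta+p_l)$, followed by $0$, lie in cyclic order on a circle of diameter one. The signs of the $\beta_l$ alternate, so
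$$(\im\eta)F(\eta)=\int_0^B\sum_{l:\,|\beta_l|>\rho}(-1)^{l-1}c_l\dd\rho .$$
Each index set is an interval. Append the point $0$ if its length is odd. Up to sign, the inner sum is then a sum of chords of disjoint, equally oriented arcs. Its projection on any direction is at most the positive variation of that projection around the circle, which is one. Thus $\Gamma\le B$. Unimodality is trivial for $n\le2$, and for $n=3$ it follows from $|\beta_2/\beta_3|=(p_2/p_3)^3(p_1-p_3)/(p_1-p_2)>1$.

For the general bound, put $\zeta=1/\eta$, $x=\re\zeta$, and $\zeta_l=-1/p_l$. Telescoping gives
$$(\eta+p_1)F(\eta)=\sum_{l=1}^np_l\prod_{h=2}^l(1+p_h\zeta)^{-1}.$$
If $x\ge\zeta_1$, the modulus of the right side is at most its value at $\zeta_1$, which is $\beta_1$. Hence $|\im\eta||F(\eta)|\le B$ there.

If $x<\zeta_1$, consider $f(\zeta)=\zeta^2\prod_l(1+p_l\zeta)$, for which $|f'(\zeta_l)|=1/|\beta_l|$. When $\zeta_{l+1}\le x\le\zeta_l$, write $f=(\zeta-\zeta_l)(\zeta-\zeta_{l+1})f_0$. The roots of $f_0$ are real, and two are at zero, so $|f_0(\zeta)|\ge|f_0(x)||\zeta|^2/x^2$. On $[\zeta_{l+1},\zeta_l]$, the function $|f_0|$ is log-concave and so is smallest at an endpoint. Also $|\zeta-\zeta_l||\zeta-\zeta_{l+1}|\ge|\im\zeta|(\zeta_l-\zeta_{l+1})$, by the area formula for a triangle. Together,
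$$|f(\zeta)|\ge|\im\zeta||\zeta|^2/(Bx^2).$$
When $x<\zeta_n$, the same bound follows by factoring out $\zeta-\zeta_n$ alone, since the modulus of the remaining factor is larger at $x$ than at $\zeta_n$. Let $\psi=\arg\zeta$. Using $1/|x|\le p_1\le\beta_1$, we get
\begin{align*}
|\im\eta||F(\eta)|&\le\frac{|\im\zeta|}{|\zeta|^2}+\frac{|\im\zeta|}{|f(\zeta)|}\\
&\le B\left(|\sin\psi\cos\psi|+\cos^2\psi\right),
\end{align*}
which is at most $\frac{1+\sqrt2}{2}B$.
\end{proof}

Theorem~\ref{thm:main}, Theorem~\ref{thm:sharp}(b), and Lemma~\ref{lem:Gamma} combine into a complete answer for the orders used in vehicle formations.

\begin{corollary}\label{cor:iff}
Let $n\le3$, or more generally let $|\beta_1|,\dots,|\beta_n|$ be unimodal, and let $b\ge4$. Then $\mc H(\tau,b)$ admits scalable performance at degree $d$ if and only if
\begin{equation}\label{eq:iff}
2d\tau<\min_l\frac{\prod_{h\ne l}|p_l-p_h|}{p_l^n}.
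\end{equation}
If the minimum is attained at an odd $l$, then \eqref{eq:iff} is also necessary and sufficient for the delays and lags \eqref{eq:lags}.
\end{corollary}

\section{Case Study: PI Control of a Heterogeneous Vehicle Formation}\label{sec:pi}

Consider vehicles with individual drivetrains and a load disturbance $w$,
\begin{equation}\label{eq:veh}
\ddot x_i=\mu_i*u_i+w_i.
\end{equation}
Let $x^\star$ be the desired formation, $e_{\rm pos}=L(x-x^\star)$, and $e_{\rm vel}=\dot x-v_{\rm ref}\mathbf1$. The PI controller of \cite{HT} is
\begin{equation}\label{eq:pi}
u=-L(a_0z+a_1e_{\rm pos}+a_2e_{\rm vel}),\qquad\dot z=Le_{\rm pos}.
\end{equation}
For $w=0$, the states $\xi=(z,e_{\rm pos},e_{\rm vel})$ obey \eqref{eq:xi} with $n=3$.

\subsection{Disturbance rejection}

For ideal vehicles, \cite[Thm.~3]{HT} shows that constant loads in the range of $L$ are rejected. This remains true throughout the margin \eqref{eq:iff}.

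\begin{theorem}\label{thm:pi}
Let $n=3$, let the graph have degree at most $d$, let all $H_i\in\mc H(\tau,b)$, and assume \eqref{eq:iff}. If $w=Lw_0$ with $w_0$ constant, then the formation \eqref{eq:veh}--\eqref{eq:pi} has $e_{\rm pos}\to0$ and $L\dot x\to0$. Moreover,
\begin{multline*}
\sup_{t\ge0}\|\xi(t)\|_\infty\le\alpha\|\xi(0)\|_\infty\\
+\Big(\frac{1+\alpha}{p_1p_2p_3}+2\alpha b^2d\tau\Big)\|w_0\|_\infty,
\end{multline*}
where $\alpha=\kappa+Cd\tau$ is the constant in \eqref{eq:bound}.
\end{theorem}
\vspace{1ex}

The proof is in the appendix.

\section{Numerical Examples}\label{sec:ex}
\subsection{Maximizing the margin}
\begin{example}
For $n=1$, condition \eqref{eq:iff} is $2p_1d\tau<1$, the threshold of \cite{Chandler}. For $n=2$, heterogeneous delays and lags \eqref{eq:lags} admit scalable performance exactly when
$$d\tau<\frac{p_1-p_2}{2p_1^2}.$$
The margin vanishes both for large $p_1$ and as the two gains merge. For a given slow gain $p_2$, it is largest at $p_1=2p_2$, where it equals $1/(8p_2)$.
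\end{example}

\subsection{PI control of a vehicle formation}
\begin{example}
The formation simulated in \cite{HT} has $d=1$ and $p=(3,1,1/3)$. Then $\beta=(81/16,\,-3/4,\,1/48)$, and \eqref{eq:iff} reads
$$\tau<8/81\approx0.099\ \mathrm s.$$
Suppose each vehicle's delay and lags add up to at most such a $\tau$. Then the bound of Theorem~\ref{thm:pi} holds for any number of vehicles, in any order, on any graph of degree at most one. A common delay of $0.1$~s, on the other hand, makes some ring unstable. Since $\Gamma$ is homogeneous of degree one in $p$, drivetrains with $\tau=0.5$~s are accommodated by multiplying all $p_l$ by any positive factor below $16/81$.
\end{example}

\section{Discussion and Future Directions}\label{sec:disc}

The scalable performance of serial consensus does not depend on an exact factorization of the closed loop. It survives heterogeneous actuator dynamics in $\mc H(\tau,b)$ whenever $2\Gamma d\tau<1$, and beyond this threshold some actuators of the same type cause instability. Static gains behave differently. For $n\ge2$, no level of mismatch between them is tolerated uniformly over all directed graphs.

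Some questions remain. We have not computed a numerical value for $C$. When $\Gamma>\max_l|\beta_l|$, which requires $n\ge4$, the case $2\Gamma d\tau=1$ is not decided. For pure delays, the critical value of $d\tau$ lies between $1/(2\Gamma)$ and $1/(2\max_l\beta_l)$, and we have determined it only when these agree. Delays that vary in time, or from one edge to another, are outside our model.

\appendix
\subsection*{Proof of Lemma~\ref{lem:freq}}

Let $R=(sI-A)^{-1}$ and $G=I-sR$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
R_i=R+\frac{s\Delta_i}{1-s\Delta_iF(s)}\,Re_na^\top R.
\end{equation}
We have $|sF(s)|\le\Gamma$ on the imaginary axis, and hence on $\re s\ge0$. So $|s\Delta_iF|\le\tau_0\Gamma<1/2$ there. The functions $s\Delta_iF$ are uniformly bounded on $\re s>-\min(\nu,p_n/2)$. By Cauchy's estimate, $|s\Delta_iF|\le3/4$ on $\re s>-2\sigma$ for a small enough $\sigma$. The bounds on $R_i$ and $G_i$ follow.

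For \eqref{eq:axis}, we use a small-gain argument in the index $k$. The case $\omega=0$ is trivial, so fix $s=\ju\omega\ne0$ and put $\varpi=\min(|\omega|,1)$. As the sequence is arbitrary, we may reverse its order and study $y_k=G_ky_{k-1}$, $k\ge1$. This means $sy_k=A_k(y_k-y_{k-1})$, or
\begin{equation}\label{eq:spatial}
y_k=Gy_{k-1}+sRe_nw_k,\quad v_k=a^\top(y_k-y_{k-1}),
\end{equation}
with the feedback $w_k=\Delta_k(s)v_k$. In a fixed eigenbasis of $A$, the matrices $G$ and $sR$ are diagonal, with entries $p_l/(s+p_l)$ and $s/(s+p_l)$. The squared moduli of these two entries add up to one. Summing geometric series over $k\ge0$ gives
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_k\|sRG^k\|^2\le C,\qquad\sum_k\|sRG^k\|\le C/\varpi,\\
\sum_k\|G^k\|^2\le C/\varpi^2 .
\end{gathered}
\end{equation}

Taking generating functions in a variable $z$, the stable system \eqref{eq:spatial} has the transfer function $sF(s/(1-z))$ from $w$ to $v$. For $|z|=1$, $z\ne1$, we have $\im(s/(1-z))=\omega/2$. The $\ell_2$ gain is therefore at most $2\Gamma$. The free response is $v_k=-a^\top sRG^{k-1}y_0$. On any finite horizon, then,
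$$\|v\|_{\ell_2}\le C|y_0|+2\Gamma\tau_0\|v\|_{\ell_2}.$$
Since $2\Gamma\tau_0=\theta<1$, we get $\|w\|_{\ell_2}\le C|y_0|$. By \eqref{eq:sums} and the inequalities of Cauchy--Schwarz and Young,
$$\sup_k|y_k|\le C|y_0|,\qquad\sum_k|y_k|^2\le C|y_0|^2/\varpi^2.$$

We finish with Datko's argument \cite{Datko}. The first bound holds from any starting index, so $k|y_k|^2\le C\sum_{h\le k}|y_h|^2\le C|y_0|^2/\varpi^2$. Thus all products are bounded by $C$, and every product of $\lceil4C/\varpi^2\rceil$ factors has norm at most $1/2$. This proves \eqref{eq:axis}.

Finally, $\log\|\Pi_k\|$ is subharmonic and bounded above in the right half-plane. Seen from a point with $\re s\ge1$, the set $\{\ju\omega:|\omega|\ge1\}$ has harmonic measure at least $1/2$. Hence \eqref{eq:axis} implies \eqref{eq:right}. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:time}}

Along a path, a signal splits into $n$ waves with the speeds $p_l$, and each agent scatters a little of each wave into the others. We expand in the number of scatterings. Such expansions are familiar from one-dimensional scattering theory \cite{CK}, and distinct speeds play a similar role for viscous hyperbolic systems \cite{BB}.

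\emph{Step 1: Reduction to $k$ comparable with $t$.}
Moving the contour to $\re s=-\sigma$ gives $\|K_k(t)\|\le C_1^{k+1}e^{-\sigma t}$ for a constant $C_1\ge2$. Moving it to $\re s=1$ gives $\|K_k(t)\|\le Ce^{t-ck}$. So there are constants $0<c_0<c_1$ such that the indices $k\le c_0t$ and $k\ge c_1t$ contribute at most $C$. From now on,
\begin{equation}\label{eq:range}
c_0t<k<c_1t.
\end{equation}
In particular $k\ge1$ and $t>1/c_1$. Errors of size $O(1/k)$ have a bounded sum over this range.

\emph{Step 2: A Gaussian model.}
Work in a fixed eigenbasis of $A$, so that $M=-A^{-1}=\diag(m_l)$ with $m_l=1/p_l$. By the partial fraction expansion of $F$, the matrix $Y=Me_na^\top M$ has diagonal entries $m_l^2\beta_l$ in this basis. From \eqref{eq:SM},
\begin{equation}\label{eq:taylor}
G_i(s)=I-sM+s^2\big(M^2-\Delta_i(0)Y\big)+O(|s|^3),
\end{equation}
uniformly in $i$. Let $U_i$ be the off-diagonal part of $\Delta_i(0)Y$, and put
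\begin{gather*}
V_i=\diag\big(m_l^2(\tfrac12-\Delta_i(0)\beta_l)\big),\\
D_i=e^{-\ju\omega M-\omega^2V_i},\qquad\tilde G_i=D_i(I+\omega^2U_i).
\end{gather*}
Then $\tilde G_i=G_i(\ju\omega)+O(|\omega|^3)$ for $|\omega|\le1$. Since $|\Delta_i(0)\beta_l|\le\theta/2$, the diagonal entries of $V_i$ have real parts at least some constant $\gamma>0$.

For an interval $J$ of indices, let $\tilde\Pi_J$ be the ordered product of the $\tilde G_i$, $i\in J$. Expand it in the differences $\tilde G_i-G_i$, and apply \eqref{eq:axis} to the products between them. This gives
\begin{equation}\label{eq:model}
\|\tilde\Pi_J\|\le C\big(e^{-c\omega^2}+C|\omega|^3\big)^{|J|}\le Ce^{-\gamma|J|\omega^2}
\end{equation}
for $|\omega|\le\omega_0$, where $\omega_0\le1$ is a small constant and $\gamma$ is reduced if necessary. By telescoping, $\|\Pi_k-\tilde\Pi_{[0,k)}\|\le Ck|\omega|^3e^{-ck\omega^2}$ there. Also $R_k(\ju\omega)/(1+\ju\omega)=M+O(|\omega|)$. Both errors integrate to $O(1/k)$. The frequencies $|\omega|>\omega_0$ contribute $O(e^{-ck})$ by Lemma~\ref{lem:freq}. Therefore
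\begin{equation}\label{eq:K}
K_k(t)=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}e^{\ju\omega t}\,\tilde\Pi_{[0,k)}M\dd\omega+O(1/k).
\end{equation}

Write $\tilde\Pi_J=\sum_rT^r_J$, where $T^r_J$ collects the terms with exactly $r$ factors $\omega^2U_i$. We use two elementary bounds. If $r\in\{0,\dots,4\}$, $x\in\mathbb R$, $\re v\ge\gamma k$, and $|v|\le Ck$, then rescaling and two integrations by parts give
\begin{equation}\label{eq:gauss}
\Big|\int_{\mathbb R}\omega^{2r}e^{\ju\omega x-v\omega^2}\dd\omega\Big|\le\frac{Ck^{-r-1/2}}{1+x^2/k}.
\end{equation}
For fixed real $m\ne0$, uniformly in $x\in\mathbb R$ and $k\ge1$,
\begin{equation}\label{eq:lattice}
\sum_{h\in\mathbb Z}\frac1{1+(x+mh)^2/k}\le C_m\sqrt k.
\end{equation}

\emph{Step 3: At most three scatterings.}
Let $r\le3$. An entry of $T^r_{[0,k)}$ is a sum over positions $i_1<\dots<i_r<k$ and over the diagonal entries $l_0,\dots,l_r$ used before, between, and after these positions. Each summand is a bounded multiple of $\omega^{2r}e^{-\ju\omega t_k-v_k\omega^2}$, with $\re v_k\ge\gamma k$ and $|v_k|\le Ck$. When the positions and the $l_0,\dots,l_r$ are fixed, $t_k=m_{l_r}k+\mathrm{const}$.

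Extending the integrals in \eqref{eq:K} to $\mathbb R$ costs $O(k^3e^{-ck})=O(1/k)$ in total. By \eqref{eq:gauss} and \eqref{eq:lattice}, each fixed choice then contributes at most $Ct^{-r}$ to the sum of absolute values over the range \eqref{eq:range}. There are at most $Ct^r$ choices. So the terms with $r\le3$ contribute at most $C$.

\emph{Step 4: At least four scatterings.}
Group the remaining terms by the positions $i<i'$ of their second and fourth scatterings:
$$\sum_{r\ge4}T^r_{[0,k)}=\omega^4\!\!\sum_{i<i'<k}\!\!T^1_{[0,i)}D_iU_i\,T^1_{(i,i')}D_{i'}U_{i'}\,\tilde\Pi_{(i',k)}.$$
Define $Q_J$ by $T^1_J=\omega^2e^{-\gamma|J|\omega^2}Q_J$. By \eqref{eq:model}, for $|\omega|\le\omega_0$ the term with indices $(i,i')$ has norm at most
\begin{equation}\label{eq:pair}
C\omega^8e^{-\gamma k\omega^2}\,\|Q_{[0,i)}\|\,\|Q_{(i,i')}\|.
\end{equation}
Let $J\subset[0,k)$. The diagonal of $Q_J$ is zero. For $l\ne l'$, its $(l,l')$ entry is a factor of modulus one times
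$$\sum_{h\in J}(U_h)_{ll'}\,e^{-\ju\omega(m_l-m_{l'})h-v_h\omega^2},$$
where now $\re v_h\ge0$ and $|v_h|\le Ck$. Expand the squared modulus of this sum and apply \eqref{eq:gauss} with $r=4$. Since $m_l\ne m_{l'}$, \eqref{eq:lattice} gives
\begin{align*}
\int_{\mathbb R}\omega^8e^{-\gamma k\omega^2}\|Q_J\|^2\dd\omega
&\le\sum_{h,h'\in J}\frac{Ck^{-9/2}}{1+(h-h')^2/k}\\
&\le Ck^{-3}.
\end{align*}
By Cauchy--Schwarz, the integral of \eqref{eq:pair} is at most $Ck^{-3}$. There are fewer than $k^2$ pairs $(i,i')$. So the terms with $r\ge4$ contribute $O(1/k)$ to \eqref{eq:K}, which completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:sharp}}

We begin with a criterion that does not require $H_i(0)=1$. Recall that $A_i=A+(1-H_i)e_na^\top$.

\emph{Claim.} Suppose that at some $s$ with $\re s\ge0$, the matrices $sI-A_i(s)$, $i=1,\dots,k$, are invertible and $\Pi=G_1\cdots G_k$ has spectral radius above one. Then some ring that repeats the pattern $H_1,\dots,H_k$ is unstable.

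By continuity we may assume $\re s>0$. The open right half-plane stays connected when the isolated zeros of the $\det(sI-A_i)$ are removed, and $\Pi(s)\to0$ as $s\to+\infty$. So $\Pi$ has an eigenvalue $z_0$ of modulus one at some point of this domain. The function $\det(z_0I-\Pi(s))$ is not identically zero. By Hurwitz's theorem, at some nearby point $s$ the matrix $\Pi(s)$ has a root of unity as an eigenvalue.

On a ring with a suitable number of copies of the pattern, this gives a nonzero $y$ with $sy_i=A_i(s)(Ly)_i$. Eliminating the first $n-1$ components of the $y_i$ shows that
$$Z(s)=s^nI+\diag(H_i(s))\sum_{r<n}a_rs^rL^{n-r}$$
is singular. Start \eqref{eq:x} with $x^{(n-1)}(0)$ a real vector outside the range of $Z(s)$, and with $x^{(r)}(0)=0$ for $r<n-1$. If the ring were not unstable, $\hat x(s)$ would exist and satisfy $Z(s)\hat x(s)=x^{(n-1)}(0)$. This contradiction proves the claim.

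\emph{Part (a).} The classes grow with $\tau$, so we may assume $1<2\Gamma\tau<2$. Choose $\eta$ with $2\tau(\im\eta)|F(\eta)|>1$, and then $\omega\in(0,2\im\eta)$ with $\tau\omega|F(\eta)|>1$. Let
$$\Delta(s)=\frac{\tau e^{-T_0s}}{1+T_1s},\qquad H=1-s\Delta.$$
Choose $T_1>0$ to match the modulus and $T_0\ge0$ to match the phase in $\ju\omega\Delta(\ju\omega)F(\eta)=1$. Then $H\in\mc H(\tau,b)$ for large $b$. With $H_1=H$,
$$\det(\eta I-A_1(s))=q(\eta)\big(1-s\Delta(s)F(\eta)\big).$$
So $\eta$ is an eigenvalue of $A_1(\ju\omega)$. By the same formula $\ju\omega$ is not, because $\tau\Gamma<1$. Thus $G_1(\ju\omega)$ has the eigenvalue $\eta/(\eta-\ju\omega)$. Its modulus exceeds one, and the claim applies.

\emph{Part (b).} If $\beta_l>0$, let all agents use $H_1=e^{-\tau s}$, or let all use $H_1=1/(1+\tau s)$. If $\beta_l<0$, replace $H_1$ by $2-H_1$. These actuators lie in $\mc H(\tau,4)$ and have $\Delta_1(0)\beta_l=\tau|\beta_l|$.

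The matrix $R_1(0)=M$ has simple eigenvalues. So near $s=0$, the matrix $G_1=I-sR_1$ has analytic eigenvalues $g_1,\dots,g_n$. By \eqref{eq:taylor},
$$\log g_l(s)=-m_ls+m_l^2(\tfrac12-\tau|\beta_l|)s^2+Ws^3+O(s^4),$$
with $W$ real. If $2\tau|\beta_l|>1$, then $|g_l(\ju\omega)|>1$ for small $\omega\ne0$. The claim then applies to both actuators.

Now let $2\tau|\beta_l|=1$. By \eqref{eq:SM}, $W$ depends on $\Delta_1'(0)$ through the term $-m_l^2\beta_l\Delta_1'(0)$. The two actuators have the same $\Delta_1(0)$ but different $\Delta_1'(0)$, so we can choose one with $W\ne0$. Suppose that it gave a uniform transient bound on all rings. We use the rescaling argument for Fourier multipliers of \cite{BTW}.

Let $\Phi(t,\vartheta)$ be the inverse Laplace transform of $(sI-\lambda A_1(s))^{-1}$, where $\lambda=1-e^{\ju\vartheta}$. It is smooth and periodic in $\vartheta$. The solution operator of the ring with $N$ agents is block circulant, and its blocks are the sums of the Fourier coefficients of $\Phi(t,\cdot)$ over residue classes modulo $N$. Letting $N\to\infty$ shows that these coefficients are bounded in $\ell_1$, uniformly in $t$.

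Fix $\sigma'>0$ such that $A_1$ is bounded and analytic on $\re s>-2\sigma'$. The poles in this half-plane have $|s|=O(|\lambda|)$. For small $\lambda\ne0$, substitute $s=\lambda\eta$. Since $A_1(\lambda\eta)\to A$, there are exactly $n$ poles $s_h=\lambda(-p_h+o(1))$. They are simple, and their residues $E_h(\vartheta)$ tend to the spectral projections $E_h$ of $A$. Hence
$$\Phi(t,\vartheta)=\sum_he^{s_ht}E_h(\vartheta)+O(e^{-\sigma't}),$$
uniformly for small $\vartheta\neq0$. Boundedness forces $\re s_h\le0$ for all $h$. The number $e^{-\ju\vartheta}$ is an eigenvalue of $G_1(s_l)$, and $s_l\sim\ju p_l\vartheta$ identifies it as $g_l(s_l)$. Therefore
$$s_l=\ju p_l\vartheta-\ju p_l^4W\vartheta^3+O(\vartheta^4).$$
Put $\vartheta=xt^{-1/3}$. For every real $x$, as $t\to\infty$,
$$e^{-\ju p_l\vartheta t}\operatorname{tr}\big(E_l\Phi(t,\vartheta)\big)\to e^{-\ju p_l^4Wx^3}.$$
As functions of $x$, the left sides are Fourier transforms of measures with uniformly bounded total variation. By weak-$*$ compactness, the continuous limit is the Fourier transform of a finite measure. It must then be uniformly continuous, which it is not.

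This failure also occurs for initial values that come from \eqref{eq:x}. On a ring, subtracting the mean of $\xi(0)$, which is an equilibrium, produces such a value.

\emph{Part (c).} A constant actuator $g>0$ has the transfer matrix $G_g=(I+sM_g)^{-1}$, where
$$M_g=-A^{-1}\diag(1,\dots,1,1/g).$$
The eigenvalues of $M_g$ are the negative reciprocals of the roots of $\eta^n+g\sum_ra_r\eta^r$. They are real and distinct for $g$ near $1$. For small $g'>0$, the roots are asymptotic to the $n$th roots of $-g'a_0$. As $n\ge2$, the matrix $M_{g'}$ then has a pair of nonreal eigenvalues, and $e^{-\ju M_{g'}}$ has spectral radius above one.

Since $M_g$ is affine in $1/g$ and $g\ne1$, the matrix $M_{g'}$ is a real linear combination of $M_1$ and $M_g$. By the Lie product formula, some finite product of matrices $e^{-\ju TM_1}$ and $e^{-\ju TM_g}$, with real times $T$, has spectral radius above one. Both exponentials are almost periodic in $T$, so the times can be taken positive. Finally,
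$$(I+\ju\omega M_g)^{-\lfloor T/\omega\rfloor}\to e^{-\ju TM_g}\quad\text{as }\omega\downarrow0,$$
and likewise for $M_1$. For small $\omega$, this gives a pattern of the gains $1$ and $g$ to which the claim applies. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:pi}}

By Lemma~\ref{lem:Gamma}, condition \eqref{eq:iff} means $2\Gamma d\tau<1$, so Theorem~\ref{thm:main} applies. Put $\tilde\xi=\xi-(w_0/a_0,0,0)$ and $\tilde u=u+Lw_0$. Then $\tilde u_i=-a^\top(L\tilde\xi)_i$. Since $\mu_i*1=1-\delta_i$,
$$\ddot x_i=\mu_i*\tilde u_i+\delta_i(t)(Lw_0)_i.$$
So $\tilde\xi$ solves \eqref{eq:xi} with the added input $f_i=e_n\delta_i(Lw_0)_i$. By \eqref{eq:delta} and $\|L\|_\infty\le2d$, we have $\int_0^\infty\|f\|_\infty\dd t\le2b^2d\tau\|w_0\|_\infty$.

Let $\Psi(t)$ be the solution operator of \eqref{eq:xi}, so that $\|\Psi(t)\|_\infty\le\alpha$. Then $\tilde\xi=\Psi\tilde\xi(0)+\Psi*f$. Together with $a_0=p_1p_2p_3$, this gives the stated bound. Theorem~\ref{thm:main} and dominated convergence give $L\tilde\xi\to0$. In particular, $L\dot x\to0$ and $Le_{\rm pos}\to0$. As $e_{\rm pos}$ lies in the range of $L$, on which $L$ is invertible, $e_{\rm pos}\to0$. \hfill$\blacksquare$

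\end{document}
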